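# A nearly sharp threshold for global eigenvector smoothing in dynamic networks

Claude

*Autonomous unpublished manuscript*

**Eigenvector smoothing estimates time-varying communities by minimizing a nonconvex objective over sequences of rank-$K$ projection matrices. Its global convergence has been guaranteed for smoothing levels $\alpha$ below about 0.13. We show that the usable level is governed by $\delta$, the largest operator-norm distance between consecutive observed projections. For known $K$, a clipped form of the standard iteration converges linearly, from any feasible start, to the unique global minimizer whenever $\alpha<1/4$ or $\alpha\le 1/(4\delta^2)-78$. The constant 78 drops to 7 when $\delta\le1/19$. The unmodified iteration, started at the data, converges to this minimizer for $\alpha\le1/(52\delta^2)$. Conversely, fix rational $\delta_0\in(0,1]$ and $\alpha>1/(4\delta_0^2)$. With $K$ part of the input, finding a minimizer is NP-hard on data with $\delta\le\delta_0$. The limit of efficient global smoothing is thus located to within an additive constant.**

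community detection | dynamic networks | nonconvex optimization

When a network is observed repeatedly, each snapshot carries information about the communities in its neighbors. Evolutionary spectral clustering (1) uses this information by penalizing change over time. Liu, Choi, Xie, and Roeder (2) smooth all periods jointly, and their objective is the basis of the PisCES method. They prove that a simple eigenvector iteration finds its global minimizer when the smoothing level satisfies $\alpha<1/(4\sqrt2+2)$. At this level each period borrows little from the others, even if the communities hardly move.

The method has since been extended to multiple subjects (3) and multiple layers (4). The global guarantee in ref. 4 reduces to that of ref. 2 for one layer. Ref. 4 also observes that aligned eigenspaces permit more smoothing. That result is local, and its explicit condition requires $\alpha<1/(4\sqrt2-1)\approx0.21$ even under perfect alignment. Convex relaxations have been studied for circle- and sphere-valued analogs (5–7). Fanuel and Tyagi (7) prove exactness for bounded smoothing levels and suggest that smoothness of the signal should matter more than their analysis shows. On a single Grassmannian, Tang et al. (8) give eigengap conditions for exactness, together with hardness results whose reductions are free to choose the quadratic term.

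We obtain a global guarantee under which $\alpha$ may be arbitrarily large if the observed eigenspaces move slowly enough. The condition can be checked before smoothing and does not involve the number of nodes, communities, or periods. We also prove that, unless P = NP, no efficient algorithm can extend the range by more than an additive constant.

> **Significance**
>
> Persistent communities call for strong smoothing, but existing global guarantees cover only weak smoothing. We show that the level at which eigenvector smoothing becomes computationally hard in the worst case is the inverse square of twice the eigenspace step size, up to an additive constant. Below that range, a small change to the standard iteration finds the global optimum.

## Methods

**Smoothing a Sequence of Eigenspaces.** Let $T\ge2$ and $1\le K<n$. For $t=1,\dots,T$, let $U_t\in\mathbb R^{n\times n}$ project onto the $K$ leading eigenvectors of the degree-normalized adjacency matrix at time $t$. Our results allow arbitrary rank-$K$ orthogonal projections. For $\alpha>0$, the problem posed in ref. 2 is to minimize

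$$f(X)=\sum_{t=1}^T\|U_t-X_t\|_F^2+\alpha\sum_{t=1}^{T-1}\|X_t-X_{t+1}\|_F^2 \tag{1}$$

over *feasible* sequences, meaning that each $X_t$ is a rank-$K$ orthogonal projection.

Write $s\sim t$ for adjacent periods, let $d_t\in\{1,2\}$ count the neighbors of $t$, and put

$$M_t(X)=U_t+\alpha\sum_{s\sim t}X_s .$$

The iteration of ref. 2 is

$$X_t^{\ell+1}=\Pi_K\big(M_t(X^\ell)\big), \tag{2}$$

where $\Pi_K(M)$ projects onto the eigenvectors for the $K$ largest eigenvalues of $M$. Its default start is $X^0=U$.

**Clipped Iteration.** For large $\alpha$, Eq. **2** cannot succeed from every start. If $\alpha>1$ and the $U_t$ are all equal, any constant feasible sequence orthogonal to them is a fixed point. We therefore use the Fantope

$$\mathcal F=\{X: 0\preceq X\preceq I,\ \operatorname{tr}X=K\}.$$

The Frobenius projection $\mathcal P$ onto $\mathcal F$ keeps eigenvectors and replaces each eigenvalue $a$ by $\min\{1,\max\{0,a-\theta\}\}$, with $\theta$ chosen to make the trace $K$ (9). The clipped iteration is

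$$X_t^{\ell+1}=\mathcal P\left(\frac{M_t(X^\ell)}{\alpha d_t}\right). \tag{3}$$

Let $\operatorname{gap}(M)$ be the difference between the $K$th and $(K+1)$th largest eigenvalues. Eqs. **2** and **3** give the same update whenever $\operatorname{gap}(M_t)\ge\alpha d_t$.

***Convergence result.*** With $\|\cdot\|$ the operator norm, define

$$\delta=\max_{t<T}\|U_{t+1}-U_t\|\in[0,1].$$

This is the sine of the largest principal angle between consecutive eigenspaces. The following theorem is proved in *SI Appendix*, sections S1–S4.

**Theorem 1.** *Suppose that one of these conditions holds, and define $m$ accordingly:*

- *(i) $\alpha<1/4$, with $m=1-4\alpha$;*
- *(ii) $4\alpha\delta^2\le1/13$, with $m=1/2$;*
- *(iii) $4\alpha\delta^2\le1-6/\alpha$, with $m=(1-4\alpha\delta^2)/25$.*

*Then Eq. **1** has a unique global minimizer $X^*$. From any start in $\mathcal F^T$, and in particular any feasible start, Eq. **3** satisfies*

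$$\|X^\ell-X^*\|_d\le\Big(\frac{4\alpha}{4\alpha+m}\Big)^{\ell}\|X^0-X^*\|_d,\qquad \|X\|_d^2=\sum_td_t\|X_t\|_F^2 .$$

*After finitely many steps its updates coincide with Eq. **2**. They coincide at every step in case (i), and also in case (ii) when $X^0=U$.*

Case (i) contains the theorem of ref. 2. The main content is in the other two cases, which together cover

$$4(\alpha+78)\delta^2\le1. \tag{4}$$

Indeed, Eq. **4** implies (ii) for $\alpha\le6.5$ and (iii) for $\alpha\ge6.5$. If $\delta\le1/19$, then 78 can be replaced by 7. In that case (ii) holds for $\alpha\le6.5$, (iii) holds for $6.5\le\alpha\le42$, and $4(\alpha+7)\delta^2\le1$ implies (iii) for $\alpha\ge42$.

***Hardness result.*** Ref. 2 notes the absence of efficient global methods for Eq. **1** in general. The next theorem, proved in section S5, explains that absence.

**Theorem 2.** *Fix rational $\alpha>0$ and $\delta_0\in(0,1]$ with $4\alpha\delta_0^2>1$. There is a horizon $T$ for which the following problem is NP-hard: given rational projections $U_1,\dots,U_T$ of rank $K=n/2$ with $\delta\le\delta_0$, find a feasible $X$ with $f(X)\le\min f+n^{-40}$. Uniqueness of the minimizer fails for some such data with $n=4$.*

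Taking $\delta_0=1$ shows that on unrestricted data the problem is NP-hard for every rational $\alpha>1/4$.

***Intuition.*** A fixed point of Eq. **2** is globally optimal if every $M_t$ has eigengap above $\alpha d_t$. When the data rotate at constant speed in fixed planes, $M_t(U)$ has eigengap $2\alpha+(1-4\alpha\delta^2)$ at interior times. The surplus vanishes at $4\alpha\delta^2=1$.

The difficulty is to show that irregular, noncommuting rotations are essentially no worse. We do so with a maximum principle that bounds the velocity of the solution and its distance from the data jointly, in operator norm. Beyond the threshold, the minimizers for uniformly rotating data can break a symmetry of the data. Choosing among them can encode a maximum cut problem.

## Discussion

For slowly moving eigenspaces, the largest smoothing level that can always be handled efficiently lies between $1/(4\delta^2)-7$ and $1/(4\delta^2)$, unless P = NP. Under Eq. **4**, reaching accuracy $\varepsilon$ takes $O((1+\alpha^2)\log(KT/\varepsilon))$ iterations, each consisting of $T$ eigendecompositions.

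Several limitations remain. The nearly sharp range uses clipping. For the unmodified iteration we obtain the optimal order $\delta^{-2}$ with a smaller constant. The additive gap matters at moderate $\delta$, and for $\delta>1/\sqrt{13}$ we guarantee only $\alpha<1/4$. Since $\delta$ is measured on the observed eigenspaces, it includes sampling noise as well as drift. The hardness proof lets $K$ grow with $n$. Finally, as in the theorem of ref. 2, we treat a known $K$ and not the adaptive rank selection of PisCES.

## SI Appendix

Inner products are Frobenius, summed over $t$ for sequences. A scalar in a matrix expression denotes that multiple of $I$. Apart from the notation of section S1, symbols are local to each section.

### S1. A Certificate of Global Optimality

Say that a feasible $X$ has *margin* $m$ if, for every $t$,

$$X_t=\Pi_K(M_t(X)),\qquad \operatorname{gap}(M_t(X))\ge\alpha d_t+m .$$

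The argument of this section follows a familiar pattern. See refs. 5 and 6 for linearizing the data term, ref. 8 for eigengap certificates, and ref. 10 for projections that become low rank near an optimum.

The convex function

$$\bar f(X)=2KT-2\langle U,X\rangle+\alpha\sum_t\|X_t-X_{t+1}\|_F^2$$

equals $f$ on feasible sequences. Its gradient in $X_t$ is $2(\alpha d_tX_t-M_t(X))$. Hence its minimizers on $\mathcal F^T$ are exactly the fixed points of Eq. **3**. We use the curvature lemma of ref. 9: if $B$ is symmetric with positive gap and $X\in\mathcal F$, then

$$\langle B,\Pi_K(B)-X\rangle\ge\tfrac12\operatorname{gap}(B)\,\|\Pi_K(B)-X\|_F^2 .$$

**Lemma S1.** *If $X^*$ has margin $m>0$, it is the unique minimizer of $\bar f$ on $\mathcal F^T$, and hence of Eq. **1**. The rate in Theorem 1 holds, and the updates of Eq. **3** eventually coincide with Eq. **2**.*

*Proof.* The matrix $B_t=M_t(X^*)-\alpha d_tX_t^*$ has leading projection $X_t^*$ and gap at least $m$. Convexity and the curvature lemma give $\bar f(X)\ge\bar f(X^*)+m\|X-X^*\|_F^2$.

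Let $X^+$ be the clipped update of $X$ and put $\Delta_t=X_t^*-X_t^+$. The projection property and the curvature lemma give

$$\langle\alpha d_tX_t^+-M_t(X),\Delta_t\rangle\ge0,\qquad \langle B_t,\Delta_t\rangle\ge\tfrac m2\|\Delta_t\|_F^2 .$$

Adding these and applying Cauchy–Schwarz yields

$$(\alpha d_t+m/2)\|\Delta_t\|_F\le\alpha\sum_{s\sim t}\|X_s-X_s^*\|_F .$$

Since $d_t\le2$, it follows that

$$d_t\|\Delta_t\|_F^2\le\Big(\frac{4\alpha}{4\alpha+m}\Big)^2\sum_{s\sim t}\|X_s-X_s^*\|_F^2 .$$

Summing over $t$ proves the rate. Once $\max_s\|X_s-X_s^*\|\le m/(4\alpha)$, Weyl's inequality gives $\operatorname{gap}(M_t(X))\ge\alpha d_t$. ∎

*Proof of Theorem 1(i).* For every $X\in\mathcal F^T$, Weyl's inequality gives

$$\operatorname{gap}(M_t(X))\ge1-\alpha d_t\ge\alpha d_t+1-4\alpha .$$

Thus the two updates always agree, and any minimizer of $\bar f$ is feasible with margin $1-4\alpha$. ∎

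For the remaining cases we pass to reflections:

$$R_t=2U_t-I,\qquad S_t=2X_t-I,\qquad Y_t=R_t+\alpha\sum_{s\sim t}S_s .$$

Since $Y_t=2M_t-(1+\alpha d_t)I$, we have the following fact.

(★) If $Y_t$ has exactly $K$ positive eigenvalues and $|Y_t|\succeq\alpha d_t+m$ with $m\ge0$, then $\operatorname{gap}(M_t)\ge\alpha d_t+m$, and both updates return the reflection $\operatorname{sign}(Y_t)$.

### S2. Proof of Theorem 1(ii)

Li's bound for polar factors (11) states, in the case of invertible symmetric matrices, that

$$\|\operatorname{sign}A-\operatorname{sign}B\|\le\frac{2\|A-B\|}{\sigma_{\min}(A)+\sigma_{\min}(B)} \tag{S1}$$

in every unitarily invariant norm.

Put $\epsilon=2\delta$, so that $\alpha\epsilon^2\le1/13$, and let $e(j)=\frac43\epsilon\sqrt{j^2+8\alpha/3}$. We show that Eq. **2** preserves the bounds

$$\|S_t-R_r\|\le e(t-r)\quad(1\le t,r\le T),\qquad \|S_{t+1}-S_{t-1}\|\le4\epsilon\quad(1<t<T). \tag{S2}$$

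Both hold at $S=R$. Suppose they hold at a feasible $S$.

*Singular values.* For unit vectors $a_i$,

$$\Big|\sum w_ia_i\Big|^2=\Big(\sum w_i\Big)^2-\sum_{i<j}w_iw_j|a_i-a_j|^2 .$$

Apply this to $Y_t\xi$ for a unit vector $\xi$, noting that $\alpha e(1)^2\le0.14+0.37\alpha$. At interior times,

$$\sigma_{\min}(Y_t)^2\ge(1+2\alpha)^2-2\alpha e(1)^2-16\alpha^2\epsilon^2\ge(2\alpha+\tfrac12)^2 .$$

At the endpoints, $\sigma_{\min}(Y_t)^2\ge(1+\alpha)^2-\alpha e(1)^2\ge(\alpha+\frac34)^2$.

*First bound.* Let $S_t^+=\operatorname{sign}(Y_t)$ and $j=t-r$. Comparing $Y_t$ with $(1+\alpha d_t)R_r$ in Eq. **S1** gives

$$\|S_t^+-R_r\|\le\frac{\frac34\cdot\frac43\epsilon|j|+\alpha\sum_{s\sim t}e(s-r)}{\frac34+\alpha d_t}. \tag{S3}$$

We have $\sum_{s\sim t}(s-r)^2\le d_t(j^2+1)$, including at the endpoints because $1\le r\le T$. By Jensen's inequality, the square of the right side of Eq. **S3** is at most

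$$\frac{16}{9}\epsilon^2\Big(j^2+\frac{\alpha d_t(1+8\alpha/3)}{3/4+\alpha d_t}\Big)\le e(j)^2 .$$

In particular $\|S_t^+-R_t\|\le e(0)<1$, so $Y_t$ has exactly $K$ positive eigenvalues. By (★), both updates return $S^+$.

*Second bound.* Put $\hat Y_s=Y_s$ at interior times and $\hat Y_s=2Y_s-S_s^+$ at the endpoints. Then $\operatorname{sign}\hat Y_s=S_s^+$ and $|\hat Y_s|\succeq2\alpha+\frac12$. For interior $t$ and $s\sim t$, we claim

$$\|\hat Y_s-R_t-2\alpha S_t\|\le\epsilon+4\alpha\epsilon .$$

For interior $s$ this follows from Eq. **S2**. At an endpoint the matrix is $(R_s-R_t)+(R_s-S_s^+)$, and Eq. **S3** gives $\|R_s-S_s^+\|\le\alpha e(1)/(\alpha+\frac34)\le4\alpha\epsilon$. Thus $\|\hat Y_{t+1}-\hat Y_{t-1}\|\le4\epsilon(2\alpha+\frac12)$, and Eq. **S1** completes the induction.

Every iterate therefore has $|Y_t|\succeq\alpha d_t+\frac12$. By Eq. **S1** in Frobenius norm, $\max_t\|S_t^{\ell+1}-S_t^\ell\|_F$ contracts by the factor $4\alpha/(4\alpha+1)$ at each step. The iterates converge to a point with margin $1/2$, and Lemma S1 applies. ∎

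### S3. A Matrix Maximum Principle

Write $\operatorname{Re}O=(O+O^*)/2$ and $\operatorname{Im}O=(O-O^*)/(2i)$.

**Lemma S2.** *Let $v(\tau)$ be Hermitian and $O(\tau)$ unitary without eigenvalue $-1$. Assume both are periodic, continuous, and piecewise $C^1$, with*

$$\|\dot O+iOv\|\le a,\qquad\|\dot v+\operatorname{Im}O\|\le b .$$

*Put $x=\sqrt2\operatorname{Im}(O^{1/2})$, using the principal root, and $\lambda=\max_{\tau,\pm}\|v\pm x\|$. If $\lambda\le1$, then $\lambda\le a+\sqrt2\,b$.*

*Proof.* The hypotheses are preserved by $(v,O)\mapsto(-\bar v,\bar O)$ and by $(v(\tau),O(\tau))\mapsto(-v(-\tau),O(-\tau))$. We may therefore assume that $(v+x)\xi=\lambda\xi$ at some time, for a unit vector $\xi$. We work at that time with left derivatives, so $\xi^*(\dot v+\dot x)\xi\ge0$. The matrix $Z=\lambda-v-x$ satisfies

$$Z\xi=0,\qquad0\preceq Z\preceq2,\qquad-2x\preceq Z\preceq2-2x . \tag{S4}$$

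*Notation.* Choose a basis in which $P=O^{1/2}$ is diagonal, with entries $p_j=e^{i\vartheta_j}$ and $|\vartheta_j|<\pi/2$. Let $c_j=\cos\vartheta_j>0$ and $x_j=\sqrt2\sin\vartheta_j$, so $2c_j^2=2-x_j^2$. In entrywise formulas, plain letters refer to the row index and tildes to the column index. Define

$$[k,B]=\xi^*(k\circ B)\xi,\qquad E[\varphi]=\sum_j|\xi_j|^2\varphi_j ,$$

where $\circ$ is the entrywise product. If $k\succeq0$, then $[k,B]$ is monotone in $B$ by the Schur product theorem. Write $k\equiv k'$ if $k-k'$ is a function of the row plus a function of the column. Since $Z\xi=0$, this implies $[k,Z]=[k',Z]$. Recall that the Cauchy matrix $1/(c+\tilde c)$ is positive semidefinite.

*The derivative.* Put $u=c\tilde c$, $z=x\tilde x$, and

$$k=\frac{\sin\vartheta-\sin\tilde\vartheta}{\sin(\vartheta-\tilde\vartheta)}=\frac{1+u}{c+\tilde c}-\frac{z/2}{c+\tilde c}.$$

The last expression defines $k$ also when $\vartheta=\tilde\vartheta$, where it equals $c$. Elementary trigonometry gives

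$$kp/\tilde p=p+1/\tilde p-k,\qquad (x+\tilde x)k=x\tilde c+\tilde xc,\qquad z^2=4(1+u)^2-4(c+\tilde c)^2. \tag{S5}$$

Write $\dot O=i(gO-Ov)$, where $g$ is Hermitian and $\|g\|\le a$. The divided-difference formula for the derivative of a matrix function (12) yields

$$\sqrt2\,\dot x=k\circ(P^*gP-PvP^*).$$

The matrix $k$ is a difference of two positive semidefinite matrices whose diagonals sum to $1/c$. Hence $[k,P^*gP]\le aE[1/c]$. Substituting $v=\lambda-x-Z$ and using $kp/\tilde p\equiv-k$ gives

$$[k,PvP^*]=E[c(\lambda-x)]+[k,Z].$$

Also $\sqrt2\,\xi^*\dot v\xi\le\sqrt2\,b-2E[xc]$. Combining these,

$$0\le\sqrt2\,b+E[a/c-\lambda c-xc]-[k,Z]. \tag{S6}$$

*The last term.* Let $w=(1-x)(1-\tilde x)$ and $D=4u(c+\tilde c)$, and define

$$k_1=\frac{wz}{D},\qquad k_2=\frac{z(1+4u)}{D},\qquad k_3=\frac{6u(1-c)(1-\tilde c)+z^2/2}{D},\qquad k_4=\frac{2w(1+u)}{D}.$$

Each is the entrywise product of the Cauchy matrix with a sum of positive semidefinite rank-one matrices, so each is positive semidefinite. Expanding, with the last identity in Eq. **S5**, gives

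$$k_4-k_1=\frac{wk}{2u},\qquad k_2-k_3=\frac{(1+z-2u)k}{2u}+\frac32-\frac1{2c}-\frac1{2\tilde c}.$$

Since $1+z-w=x+\tilde x$, the middle identity in Eq. **S5** shows that

$$k_1+k_2-k_3-k_4=-k+\frac32+\frac{x-1}{2c}+\frac{\tilde x-1}{2\tilde c}\equiv-k .$$

Apply $Z\preceq2$, $Z\preceq2-2x$, $Z\succeq0$, and $Z\succeq-2x$ to the four terms, in that order. On the diagonal $D=8c^3$, so

$$-[k,Z]\le E\left[\frac{x^2(1-x)^2+x^2(1-x)(1+4c^2)+2x(1-x)^2(1+c^2)}{4c^3}\right].$$

The numerator factors as $x(1-x)(2+x)(2-x^2)$. The right side is therefore $E[xc-x^2/(2c)]$.

Insert this bound in Eq. **S6**, and use $\lambda\le1$ and $c+x^2/(2c)=1/c$. The result is $(\lambda-a)E[1/c]\le\sqrt2\,b$. Since $E[1/c]\ge1$, the lemma follows. ∎

### S4. Proof of Theorem 1(iii)

Put $h=\alpha^{-1/2}$, $\rho=2\delta/h$, and $y=1-\rho^2$. Condition (iii) says that $6h^2\le y$. In particular,

$$h^2\le1/6,\qquad\delta\le h/2,\qquad\rho\le1-y/2 .$$

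Consider any data whose steps are at most $\delta$. Call a feasible $S$ *regular* if, for all $t$, $S_t=\operatorname{sign}(Y_t)$ and $H_t:=|Y_t|-\alpha d_t\succeq0$.

**Lemma S3.** *There is a continuous function $\lambda(R,S)$ on pairs of such data and regular $S$ with two properties. It vanishes when $S=R$ is constant in time. If $\lambda\le1$, then $\lambda\le1-y/15$ and $H_t\succeq y/25$ for all $t$.*

*Proof.* We interpolate the discrete solution accurately enough to apply Lemma S2.

*Discrete equations.* Extend $R,S,H$ to all integers with period $2T$, symmetrically under $t\mapsto1-t$. Then for every $t$,

$$R_t+\alpha(S_{t-1}+S_{t+1})=(2\alpha+H_t)S_t .$$

Define the orthogonal matrices $O_t=R_tS_t$ and $V_t=S_{t+1}S_t$, and the Hermitian matrices

$$N_t=I-\operatorname{Re}O_t,\qquad B_t=2\alpha(I-\operatorname{Re}V_t),\qquad s_t=\operatorname{Im}O_t,\qquad v_t=h^{-1}\operatorname{Im}V_t .$$

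Multiplying the preceding equation on the right by $S_t$ and taking $\operatorname{Re}$ and $\operatorname{Im}$ gives

$$I-H_t=N_t+\tfrac12(B_{t-1}+B_t),\qquad v_t-v_{t-1}=-hs_t . \tag{S7}$$

Since $N_t,B_t,H_t\succeq0$, we have $N_t\preceq1$ and $B_t\preceq2$. Thus $\|O_t-I\|\le\sqrt2$ and $\|V_t-I\|\le\sqrt2h$.

Using principal logarithms, write $V_t=e^{ihu_t}$ and $R_{t+1}R_t=e^{ihg_t}$. Then $O_{t+1}=e^{ihg_t}O_te^{-ihu_t}$, and

$$\|u_t\|\le\tfrac2h\arcsin\tfrac h{\sqrt2}\le1.44,\qquad\|g_t\|\le\tfrac2h\arcsin\delta\le\rho+\tfrac{h^2}{20}\le1 .$$

*Interpolation.* On the step from $t$ to $t+1$, with local time $0\le\tau\le h$, let $s(\tau)$ interpolate $s_t$ and $s_{t+1}$ linearly. Set

$$v(\tau)=\tfrac12(v_{t-1}+v_t)-\int_0^\tau s .$$

By Eq. **S7**, $v(h)=\frac12(v_t+v_{t+1})$, and the mean of $v$ on this step is $\hat v=v_t-\frac h6(s_{t+1}-s_t)$. Define

$$q(\tau)=\int_0^\tau(v-\hat v),\qquad Q(\tau)=e^{i\tau g_t}O_te^{-i\tau u_t},\qquad O(\tau)=Q(\tau)e^{-iq(\tau)} .$$

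Here $q(0)=q(h)=0$ and $\|\ddot q\|\le1$, so $\|q\|\le h^2/8$ and $\|\dot q\|\le h/2$. The pieces join into continuous periodic paths $v$ and $O$.

We have $\|\dot Q\|\le2.44$ and $\|\ddot Q\|\le2.44^2$. Comparing with the nearer endpoint gives

$$\|O-I\|\le\sqrt2+1.22h+h^2/8<2,$$

so $O$ never has eigenvalue $-1$. Let $\lambda(R,S)$ be the quantity in Lemma S2 for these paths. It is continuous and vanishes in the constant case.

*Errors.* The linear interpolation bound, applied to $\operatorname{Im}Q$, gives

$$\|\dot v+\operatorname{Im}O\|\le(1+2.44^2)h^2/8\le0.87h^2 .$$

Next, $\dot O=ig_tO-iO\tilde v$, where

$$\tilde v=e^{iq}u_te^{-iq}+\int_0^1e^{i\theta q}\dot q\,e^{-i\theta q}\,d\theta .$$

Use $v=\hat v+\dot q$, $v_t=h^{-1}\sin(hu_t)$, and $\|s_{t+1}-s_t\|\le2.44h$ to obtain

$$\begin{aligned}\|\tilde v-v\|&\le2\|q\|\|u_t\|+\|q\|\|\dot q\|+\|u_t-v_t\|+\|v_t-\hat v\|\\&\le(0.36+0.026+0.498+0.407)h^2\le1.3h^2 .\end{aligned}$$

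Lemma S2 applies with $a=\rho+1.35h^2$ and $b=0.87h^2$. If $\lambda\le1$, it yields

$$\lambda\le\rho+2.6h^2\le1-y/15 .$$

*Margin.* At $\tau=0$ we have $x^2=N_t$. Averaging the bounds $(v\pm x)^2\preceq\lambda^2$ gives $v(0)^2+N_t\preceq\lambda^2$. We also have the identities

$$B_t=v_t^2+\tfrac{h^2}4B_t^2,\qquad\tfrac12(v_{t-1}^2+v_t^2)=v(0)^2+\tfrac{h^2}4s_t^2 .$$

Thus Eq. **S7** becomes

$$I-H_t=v(0)^2+N_t+\tfrac{h^2}4\big[s_t^2+\tfrac12(B_{t-1}^2+B_t^2)\big].$$

The bracket is at most $2N_t+B_{t-1}+B_t\preceq2$. Therefore

$$H_t\succeq1-(1-y/15)^2-y/12\ge y/25 .\qquad∎$$

*Proof of Theorem 1(iii).* Join consecutive $U_t$ by rotating their principal planes. This gives a continuous path of projections $U(\tau)$ with $\|U(\tau)-U_t\|\le\delta$ for $t\le\tau\le t+1$. For $1\le\theta\le T$, the data $U_t^\theta=U(\min\{t,\theta\})$ have steps at most $\delta$.

Let $\Theta$ be the set of $\theta$ for which $U^\theta$ admits a regular $S$ with $\lambda\le1$. It contains 1 and is closed by compactness.

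To see that it is open in $[1,T]$, take $\theta_0\in\Theta$. By Lemma S3 its solution has $\lambda<1$ and $H_t\succeq y/25$. By Lemma S1 it is the unique minimizer of $\bar f$. Compactness then forces the minimizers of $\bar f$ for $U^\theta$ to converge to it as $\theta\to\theta_0$.

For nearby $\theta$, their matrices $Y_t$ thus have $K$ positive eigenvalues and satisfy $|Y_t|\succ\alpha d_t$. These minimizers are fixed points of Eq. **3**, so by (★) they are feasible and regular. By continuity they have $\lambda<1$.

Hence $\Theta=[1,T]$. At $\theta=T$ we obtain a point with margin $y/25$ for the original data, and Lemma S1 finishes the proof. ∎

### S5. Proof of Theorem 2

On feasible sequences, $f=\text{const}-F/2$, where

$$F(S)=\langle R,S\rangle+\alpha\sum_t\langle S_t,S_{t+1}\rangle .$$

Choose $\omega\in(0,\pi)$ with rational sine and cosine such that $\sin(\omega/2)<\delta_0$ and $r:=1/(4\alpha\sin^2(\omega/2))<1$. Implied constants below depend only on $\alpha$, $\omega$, and the choices fixed in Step 1.

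**Step 1. A problem on the sphere.** Let $u_t=(\cos\omega t,\sin\omega t,0)$. Maximize

$$\Phi(x)=\sum_tu_t\cdot x_t+\alpha\sum_tx_t\cdot x_{t+1}$$

over unit vectors $x_1,\dots,x_T\in\mathbb R^3$. Write $h_t$ for the third coordinate of $x_t$, and $c_t=u_t\cdot x_t$.

Since $u_t=\alpha r(2u_t-u_{t-1}-u_{t+1})$, summation by parts gives

$$\Phi(x)=C_T-\frac\alpha2\sum_t|\zeta_{t+1}-\zeta_t|^2+O(1),\qquad\zeta_t=x_t-ru_t,$$

uniformly in $T$ and $x$. The sum vanishes for $\zeta_t=(0,0,\sqrt{1-r^2})$, so it is $O(1)$ at every maximizer.

Three consecutive $u_t$ are not collinear. Three equal consecutive $\zeta_t$ must therefore equal $\pm(0,0,\sqrt{1-r^2})$. By compactness, for large $T$ every maximizer has at least three times at which $c_th_t\ne0$. Fix such a $T$.

Replacing $h_t$ by $|h_t|$ does not decrease $\Phi$. Fix a maximizer with $h\ge0$. Its entries may be taken algebraic, since the set of these maximizers is semialgebraic over $\mathbb Q$.

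The Lagrange conditions read $Jx=u$, where $J$ is a symmetric tridiagonal $T\times T$ matrix with entries $-\alpha$ next to the diagonal, acting on the time index. In particular $Jh=0$, which forces every $h_t>0$. For $\theta\in\mathbb R^T$, with products taken at each time,

$$\langle\theta h,J(\theta h)\rangle=\alpha\sum_th_th_{t+1}(\theta_{t+1}-\theta_t)^2 . \tag{S8}$$

Thus $J\succeq0$ with kernel $\mathbb Rh$. The $x_t$ span $\mathbb R^3$, because their span contains all the $u_t$ and $h\ne0$.

**Step 2. A family of minimizers.** Let $K$ be even and $n=2K$. For a skew-symmetric orthogonal $K\times K$ matrix $W$, put

$$\gamma_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\gamma_2=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\gamma_3=\begin{pmatrix}0&W\\-W&0\end{pmatrix}.$$

These are anticommuting, traceless, symmetric involutions. In products with them, a $K\times K$ matrix $B$ stands for $\operatorname{diag}(B,B)$.

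Let $R_t^0=u_t\cdot\gamma$ and $S_t^W=x_t\cdot\gamma$. Then $S^W$ is feasible and $JS^W=R^0$. For any data $R$ and feasible $S$, it follows that

$$F(S)=F(S^W)+\langle R-R^0,\Delta\rangle-\tfrac12\langle\Delta,J\Delta\rangle,\qquad\Delta=S-S^W . \tag{S9}$$

For $R=R^0$, which has $\delta=\sin(\omega/2)$, every $S^W$ is optimal. Taking $K=2$ and $\pm W$ proves nonuniqueness.

The number $e=\langle\Delta,J\Delta\rangle^{1/2}$ does not depend on $W$, because $Jh=0$. We claim that some $W$ satisfies

$$\|S-S^W\|_F=O(e). \tag{S10}$$

All errors below are in Frobenius norm. Projecting onto the kernel of $J$ gives

$$S_t=x_{t1}\gamma_1+x_{t2}\gamma_2+h_tZ+O(e),$$

with $Z$ symmetric and $\|Z\|=O(1)$. Squaring and dividing by $h_t$ gives

$$x_{t1}(\gamma_1Z+Z\gamma_1)+x_{t2}(\gamma_2Z+Z\gamma_2)+h_t(Z^2-I)=O(e).$$

Since the $x_t$ span $\mathbb R^3$, each parenthesis is $O(e)$. The first two place $Z$ within $O(e)$ of $\gamma_1\gamma_2W_0$ for a skew-symmetric $W_0$ of bounded operator norm. The third gives $\|W_0^TW_0-I\|_F=O(e)$. Replacing the singular values by 1 in the real normal form of $W_0$ proves Eq. **S10**.

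**Step 3. Perturbing the data.** Let $A_1,\dots,A_T$ be rational symmetric $K\times K$ matrices with $\|A\|_F\le\eta$, where $\eta$ is small. Set

$$R_t=\gamma_1\cos\Theta_t+\gamma_2\sin\Theta_t,\qquad\Theta_t=\omega t+2\arctan(A_t/2).$$

These are rational traceless reflections, with $\delta\le\sin(\omega/2)+O(\eta)\le\delta_0$. For $a\in\mathbb R^3$ write $a^\perp=(-a_2,a_1,0)$. Then

$$R_t-R_t^0=(u_t^\perp\cdot\gamma)A_t+O(\eta^2).$$

Also $\langle R_t,\gamma_3\rangle=0$, so $F(S^W)$ does not depend on $W$.

Call $\Delta$ *tangent* if each $\Delta_t$ is symmetric and anticommutes with $S_t^W$. Define

$$\Psi(W)=\max_{\Delta\text{ tangent}}\ \sum_t\langle(u_t^\perp\cdot\gamma)A_t,\Delta_t\rangle-\tfrac12\langle\Delta,J\Delta\rangle .$$

To evaluate it, introduce two quadratic forms in $p\in\mathbb R^T$:

$$q^+(p)=\max_{z_t\perp x_t}\ \sum_tp_t\,u_t^\perp\cdot z_t-\tfrac12\langle z,Jz\rangle,$$

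$$q^-(p)=\max_{\theta\in\mathbb R^T}\ \sum_tp_tc_t\theta_t-\tfrac12\langle\theta x,J(\theta x)\rangle .$$

Both problems are strictly concave, because $\ker J=\mathbb Rh$ and the $x_t$ span $\mathbb R^3$. Their maximizers $z$ and $\theta$ are linear in $p$.

By concavity, a tangent $\Delta$ attains $\Psi(W)$ if each residual $(u_t^\perp\cdot\gamma)A_t-(J\Delta)_t$ commutes with $S_t^W$. Suppose first that $A_t=p_tB$, with $B$ symmetric.

- If $B$ commutes with $W$, take $\Delta_t=(z_t\cdot\gamma)B$. This is tangent, and the residual is a multiple of $S_t^WB$.
- If $B$ anticommutes with $W$, then $\Gamma=\gamma_2\gamma_1B$ is skew-symmetric and anticommutes with all three $\gamma_i$. Moreover, $(u_t^\perp\cdot\gamma)B=\Gamma R_t^0$. Take the tangent sequence $\Delta_t=\theta_t\Gamma S_t^W$. The residual is $\Gamma(\rho_t\cdot\gamma)$, where $\rho_t=p_tu_t-(J(\theta x))_t$ is orthogonal to $x_t$. It therefore commutes with $S_t^W$.

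In general, split $A_t$ into its commuting and anticommuting parts $A_t^\pm=(A_t\mp WA_tW)/2$ and superpose these solutions. This gives a maximizer of size $O(\eta)$. The optimal value is half the linear term. Cross terms between the two parts vanish, since conjugation by $W$ changes their sign. Taking traces, and using the commutator identity $[A_t,W]=2A_t^-W$, gives

$$\Psi(W)=2\sum_{\pm}\sum_{s,t}q_{st}^\pm\langle A_s^\pm,A_t^\pm\rangle=C_A-\frac12\sum_{s,t}q_{st}\big\langle[A_s,W],[A_t,W]\big\rangle . \tag{S11}$$

Here $q=q^+-q^-$, and $C_A$ does not depend on $W$.

The form $q$ is positive semidefinite of rank at least two. To see this, let $\theta$ attain $q^-(p)$ and test $q^+$ with $z_t=\theta_tx_t^\perp$. This gives

$$q(p)\ge\tfrac12\langle\theta h,J(\theta h)\rangle\ge0 .$$

If $q(p)=0$, Eq. **S8** makes $\theta$ constant. Its optimality condition then reads $c_t(p_t-\theta)=0$, so $p$ takes the same value at the three times found in Step 1. Hence we can fix algebraic vectors $p^1,p^2$ that are orthonormal for $q$.

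Now suppose $F(S)\ge\max F-\eta^3$, and choose $W$ by Eq. **S10**. Eq. **S9** gives $\|\Delta\|_F^2=O(\eta\|\Delta\|_F+\eta^3)$, so $\|\Delta\|_F=O(\eta)$. Since $S_t^W\Delta_t+\Delta_tS_t^W=-\Delta_t^2$, the sequence $\Delta$ is within $O(\eta^2)$ of a tangent one.

Conversely, for any $W'$ and any $\Delta'$ of size $O(\eta)$ tangent at $S^{W'}$, the sequence $\operatorname{sign}(S_t^{W'}+\Delta_t')$ is feasible and within $O(\eta^2)$ of $S^{W'}+\Delta'$. Applying Eq. **S9** to both points yields

$$\Psi(W)\ge\max\Psi-O(\eta^3),\qquad\|S-S^W\|_F=O(\eta). \tag{S12}$$

**Step 4. Encoding a cut.** Finding a maximum cut of a simple graph is NP-hard (13). Let $G$ be the adjacency matrix of a graph on $k$ vertices, with $k$ large. Put $K=2k$, $\eta=k^{-13}$, and

$$B_1=k^4\operatorname{diag}(1,\dots,k)\otimes I_2,\qquad B_2=G\otimes\operatorname{diag}(1,-1).$$

Take $A_t=k^{-19}(p_t^1B_1+p_t^2B_2)$, rounded symmetrically to rationals with total error at most $\eta^2$. Then $\|A\|_F\le\eta$, and the data are computable in polynomial time.

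A solution with error $n^{-40}$ in $f$ has error at most $\eta^3$ in $F$. By Eqs. **S11** and **S12**, its associated $W$ minimizes

$$\mathcal H(W)=\|[B_1,W]\|_F^2+\|[B_2,W]\|_F^2$$

to within $O(1/k)$.

For $\sigma\in\{\pm1\}^k$, let $W_\sigma=\operatorname{diag}(\sigma)\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Direct calculation gives $\mathcal H(W_\sigma)=16N(\sigma)$, where $N(\sigma)$ counts the uncut edges. Thus $\mathcal H(W)=O(k^2)$.

The $B_1$ term then forces the off-diagonal $2\times2$ blocks of $W$ to have total norm $O(k^{-3})$. As $W$ is skew-symmetric and orthogonal, $\|W-W_\sigma\|_F=O(k^{-3})$ for some $\sigma$. Since $\|B_2\|\le k$,

$$16N(\sigma)\le\|[B_2,W]\|_F^2+O(1/k)\le16\min N+O(1/k).$$

For large $k$, $\sigma$ is therefore a maximum cut. Finally, entry $(2i-1,2i)$ of the upper right block of $S_1$ equals $h_1\sigma_i+o(1)$, with $h_1>0$ fixed. The cut can be read from the signs of these entries. ∎
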